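# A Sharp Rate for Estimating a Diffusion with Bounded Measurable Coefficients, with an Application to Barrier Option Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary, mean-reverting scalar diffusion is observed at $n$ equal steps over a span $T\ge1$, with a step that tends to zero like some power of $n$. Its drift $\mu$ and volatility $\sigma$ are bounded and merely measurable, $\sigma$ is bounded away from zero, and $|\mu|\le B$ on a given window. We show that the minimax rate for estimating the primitive of $\sigma^{-2}$, uniformly on an interior interval of the window, is $n^{-1/2}(1+B^2T)^{1/4}$, with no logarithmic factor. The bounds hold on the event that the local time is of order $T$ throughout the window. The probability of this event tends to one with $T$, and the lower bound requires $T$ to exceed a constant. The same rate is attained for the prices and deltas of double-barrier claims with Lipschitz payoffs, and it is optimal for the prices of calls and puts of this type. Thus pricing at the parametric rate needs no smoothness over a bounded span, whereas over a long span an unknown drift costs exactly a factor $T^{1/4}$.

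## 1. INTRODUCTION

This paper has two aims. The first is to determine how accurately the volatility structure of a scalar diffusion can be learned from discrete observations when neither coefficient is smooth. The second is to carry the answer over to derivative prices.

Jiang and Knight (1997), building on Florens-Zmirou (1993) and Banon (1978), estimated the diffusion function while treating the drift as a nuisance. They then recovered the drift through the product of the diffusion function and the marginal density. They sought minimal conditions, and the use they had in view was the pricing and hedging of contingent claims. Their theory, however, gives the volatility three bounded derivatives and the drift two. Two questions remain. How much precision in pricing survives if all smoothness is dropped? And is the drift then still harmless?

Later work has sharpened the smooth theory. Hoffmann (1999) and Jacod (2000) studied optimal rates for the diffusion function, and Bandi and Phillips (2003) replaced stationarity by recurrence. Gobet, Hoffmann, and Reiss (2004) found the optimal rates for a fixed sampling interval. Chorowski (2018) constructed a spectral estimator of a Sobolev diffusion function that is rate optimal at both high and low frequency. His is the closest method to ours, as it uses the same empirical quadratic form on linear splines. Aït-Sahalia (1996) and Kristensen (2008) derived limit laws for prices computed from estimated smooth coefficients.

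Irregular coefficients have mostly been estimated in special families, such as the two-valued volatility of Lejay and Pigato (2018). Yet pricing and hedging make sense far more generally (Anagnostakis, Criens, and Urusov, 2026). We know of no earlier minimax result for prices when both coefficients are unknown and merely measurable.

Without smoothness, the value of $\sigma$ at a point is not identified. Prices do not need it. A driftless diffusion depends continuously on its speed measure (Stone, 1963), and so the relevant parameter is

$$\Lambda(x)=\int_a^x\sigma^{-2}(y)\,dy .$$

Under the boundedness, stationarity, and sampling conditions of Section 2, on the event that the window is adequately visited, and for $T$ above a constant, we prove that its minimax rate is

$$\rho_n=n^{-1/2}(1+B^2T)^{1/4}.\tag{1}$$

Here $B$ bounds the drift on the window. The rate is parametric if the span is bounded or the drift vanishes on the window. If $B>0$ is fixed and the sampling interval is $n^{-\theta}$, $0<\theta<1$, the rate is $n^{-(1+\theta)/4}$. The drift is therefore harmless precisely when $B^2T$ stays bounded.

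Section 2 sets out the model. Section 3 gives an exact identifying relation, the estimator, and the matching bounds. Section 4 treats option prices, and Section 5 concludes. All proofs are in the Appendix.

## 2. THE MODEL: A DIFFUSION WITH MEASURABLE COEFFICIENTS

Let $X$ be the weak solution, unique in law, of

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t .$$

We observe $\xi_i=X_{i\Delta}$ for $0\le i\le n$, and put $T=n\Delta$. The window is $[0,1]$, and $\Lambda$ is estimated on $[a,b]$, where $0<a<b<1$. Fix $K\ge3$ and $\theta\in(0,1]$. The number $B\in[0,K]$ may depend on $n$.

**A1.** The functions $\mu$ and $\sigma$ are Borel. On $\mathbb R$, $1/K\le\sigma\le K$ and $|\mu|\le K$. On $[0,1]$, $|\mu|\le B$.

**A2.** For $|x|\ge K$, $\operatorname{sgn}(x)\mu(x)\le-1/K$. The process is stationary.

**A3.** $T\ge1$ and $\Delta\le n^{-\theta}$.

The marginal density $p$ satisfies $\sigma^2p\propto\exp\int_0^x2\mu/\sigma^2$. We write

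$$w=\frac1{\sigma^2p},\qquad\text{so that}\qquad w'=-\frac{2\mu}{\sigma^2}\,w,\qquad \Lambda(x)=\int_a^xw\,p.\tag{2}$$

Although $\sigma$ and $p$ may be discontinuous everywhere, $w$ is locally Lipschitz.

Let $L_T$ be the semimartingale local time of $X$, and define

$$\mathcal E_\lambda=\{\lambda T\le L_T(x)\le T/\lambda\ \text{ for all }x\in[0,1]\},\qquad 0<\lambda<1 .$$

This is a quantitative form of the requirement, also made by Jiang and Knight, that the levels of interest be visited. Some such requirement is unavoidable for bounded $T$.

## 3. IDENTIFICATION AND ESTIMATION WITHOUT SMOOTHNESS

### 3.1. An Exact Relation for $\sigma^2p$

Estimators based on squared increments rest on a small-time expansion. The following consequence of Tanaka's formula involves no approximation.

**LEMMA.** *Under* A1 *and* A2, *for every $\Delta>0$ and every $x$,*

$$E\left[\,\Big|\int_{\xi_0}^{\xi_1}w\Big|\;1\{x\text{ lies between }\xi_0\text{ and }\xi_1\}\right]=\Delta .$$

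Define the bilinear forms

$$\hat Q(\varphi,\psi)=\frac1T\sum_{i=1}^n\Big(\int_{\xi_{i-1}}^{\xi_i}\varphi\Big)\Big(\int_{\xi_{i-1}}^{\xi_i}\psi\Big),\qquad Q=E\hat Q .$$

Integrating the Lemma against a bounded function $\varphi$ of compact support gives

$$Q(w,\varphi)=\int\varphi .\tag{3}$$

This is a linear equation for $w$ whose coefficients are moments of the data.

### 3.2. The Estimator of $\Lambda$

Let $h$ be the largest power of $1/2$ not exceeding $\Delta^{1/2}(1+B^2T)^{-1/4}$. Let $\mathcal V$ consist of the functions that are constant on each bin $[kh,(k+1)h)$ and vanish outside $[0,1)$. Define $\hat w\in\mathcal V$ by

$$\hat Q(\hat w,\varphi)=\int\varphi\qquad\text{for all }\varphi\in\mathcal V,\tag{4}$$

with $\hat w=0$ if this system is singular. Following (2), put

$$\hat\Lambda(x)=\frac1{2n}\sum_{i=1}^n\Big[(\hat w1_{[a,x]})(\xi_{i-1})+(\hat w1_{[a,x]})(\xi_i)\Big]$$

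at the points $x=a+k(b-a)/n$, and interpolate linearly. The norm $\|\cdot\|_\infty$ is taken over $[a,b]$.

**THEOREM 1.** *Assume* A1–A3. *For $\lambda\in(0,1)$ and $m\ge1$ there is a constant $C$, depending only on $K,\theta,a,b,\lambda,m$, such that for all $z>0$,*

$$P\big(\mathcal E_\lambda,\ \|\hat\Lambda-\Lambda\|_\infty>z\rho_n\big)\le C(z^{-m}+n^{-m}).\tag{5}$$

*Moreover, under* A1 *and* A2 *alone, there is $\lambda_0=\lambda_0(K)$ such that $P(\mathcal E_{\lambda_0}^c)\le C(K,m)\,T^{-m}$.*

On a bounded span, stationarity and mean reversion can be dropped.

**COROLLARY.** *Let $1\le T\le K$. Suppose only that $\mu,\sigma$ are Borel, $1/K\le\sigma\le K$, $|\mu|\le K$, and $X_0$ has a density bounded by $Ke^{-x^2/K}$. If $\hat\Lambda$ is computed with $B=0$, then* (5) *holds with $n^{-1/2}$ in place of $\rho_n$.*

**Remark 1.1.** The rate balances a bias of order $Bh$ against a stochastic error of order $\Delta^{1/2}/(h\sqrt n)$. The roughness of $\sigma$ does not enter the bound on the bias, because only $w$ is approximated by step functions. When $B^2T$ is large, the bins are much narrower than a typical increment.

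**Remark 1.2.** For bounded $T$, neither $\hat w$ nor the empirical marginal distribution is consistent. The first carries the factor $1/L_T$ and the second the factor $L_T$, and these cancel. What remains is a sum of martingale errors weighted by $1/L_T$. These weights depend on the whole path and are as rough as Brownian motion, so a direct bound loses a logarithm. Proposition 3 avoids this loss.

### 3.3. The Lower Bound

**THEOREM 2.** *There are $c_0,\Delta_0,T_0>0$, depending only on $K,a,b$, such that whenever $\Delta\le\Delta_0$, $T\ge T_0$, and $0\le B\le K$, every estimator $\Lambda^*$ of $\Lambda(b)$ satisfies*

$$\sup P\big(\mathcal E_{\lambda_0},\ |\Lambda^*-\Lambda(b)|\ge c_0\rho_n\big)\ge1/4 .$$

*The supremum is over all models satisfying* A1 *and* A2.

**Remark 2.1.** For large $B^2T$, the two hard models share a marginal density that oscillates on the scale $h$. Their functions $w$ differ by an oscillation of amplitude about $Bh$ in phase with it. The product $wp$ then changes on average by order $Bh$, while the transition law changes only by order $Bh^2/\sqrt\Delta$.

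**Remark 2.2.** The loss persists under some smoothness. Fix $B>0$ and let $\Delta=n^{-\theta}$ with $\theta<1$. If $\sigma$ is also confined to a sufficiently large Hölder ball of exponent $\beta<1$, the proof gives the lower bound $n^{-(1+\theta)(1+\beta)/4}$. This excludes the parametric rate when $(1+\theta)(1+\beta)<2$.

## 4. APPLICATION TO THE PRICING OF BARRIER OPTIONS

Let $X$ be the price of a traded asset, with zero interest rate. Under the pricing measure, $dX_t=\sigma(X_t)\,dW_t$. Consider a claim that pays $\pi(X)$ at maturity $\tau>0$, or at the exit time $\zeta$ from $(a,b)$ if that comes first. The payoff $\pi$ is Lipschitz. The price is

$$u(\tau,x;\Lambda)=E_x\,\pi(X_{\tau\wedge\zeta}),$$

and the hedge ratio, or delta, is $\partial_xu$. The barriers prevent the price from depending on levels outside the window.

Call a function on $[a,b]$ *admissible* if it vanishes at $a$ and has all its difference quotients in $[K^{-2},K^2]$. Such functions form a compact set. Let $\tilde\Lambda$ be a measurable choice of an admissible function closest to $\hat\Lambda$ in $\|\cdot\|_\infty$. Put $\hat u=u(\tau,\cdot\,;\tilde\Lambda)$ and $u=u(\tau,\cdot\,;\Lambda)$.

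**THEOREM 3.** *In this theorem the constants may also depend on $\tau$, $\pi$, and $x_*$.*

(i) *Under the conditions of Theorem 1, or of its Corollary, the corresponding bound* (5) *holds with $\|\hat\Lambda-\Lambda\|_\infty$ replaced by*

$$\|\hat u-u\|_\infty+\|\partial_x\hat u-\partial_xu\|_{L^2(a,b)} .$$

(ii) *Let $x_*\in(a,b)$, and suppose that $\partial_\tau u(\tau,x_*)\ne0$ when $\sigma\equiv1$. Then Theorem 2 holds with $u(\tau,x_*;\Lambda)$ in place of $\Lambda(b)$.*

**Remark 3.1.** The condition in (ii) holds for every call or put struck inside $(a,b)$. For these claims, $\partial_\tau u$ is half the density of killed Brownian motion at the strike.

## 5. CONCLUSION

The product of the diffusion function and the marginal density obeys an exact linear relation at every sampling interval. Under A1–A3, its sample version yields the optimal rate for $\Lambda$ and for barrier calls and puts, with no regularity of either coefficient. The rate is parametric while $B^2T$ is bounded and is slower by the factor $(B^2T)^{1/4}$ afterward.

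Our upper bound does not cover a fixed sampling interval, and we have not derived a limit distribution. Both are natural subjects for further work.

## APPENDIX: PROOFS

We write $\rho=\rho_n$. The symbols $\lesssim$ and $\asymp$ hide constants of the kind allowed in the statement being proved. For a random scalar, vector, or matrix $U$, the notation $U\prec A$ means that $(E|U|^m)^{1/m}\le C_mA$ for every $m\ge1$, where $|\cdot|$ is the Euclidean norm. Such bounds can be added and multiplied. The constant $\gamma\in(0,1/2]$ does not depend on $m$ and may be decreased finitely many times.

Extend $X$ to negative times, and let $\mathcal F_i$ be its history up to time $i\Delta$. Put

$$E_nH=n^{-1}\sum_{i=1}^nH(\xi_{i-1},\xi_i),\qquad EH=EH(\xi_0,\xi_1).$$

A stationary scalar diffusion is reversible, and time reversal leaves $L_T$ unchanged. By A1 and A2, $p$ is bounded, has exponential tails, and satisfies

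$$p(x)/p(y)\lesssim e^{C|x-y|},\qquad p\asymp w\asymp1\ \text{ on }[-1,2].\tag{A.1}$$

In the bi-Lipschitz coordinate $z=\Lambda(x)$, the generator is $\frac12\partial_z\sigma^{-2}\partial_z+\mu\sigma^{-2}\partial_z$. This is in divergence form with bounded coefficients. Aronson's (1968) bounds therefore apply to the transition density $f_t$ of $X$:

$$t^{-1/2}e^{-C(x-y)^2/t}\lesssim f_t(x,y)\lesssim t^{-1/2}e^{-(x-y)^2/(Ct)},\qquad t\le4.\tag{A.2}$$

We abbreviate $f_\Delta$ to $f$. The Burkholder–Davis–Gundy (BDG) inequality is used in its dimension-free form.

### A.1. Proof of the Lemma and of the Bound on $P(\mathcal E_{\lambda_0}^c)$

Put $r(x)=w(x)L_T(x)/T$. Let $F$ be the marginal distribution function, and let $\Phi_x$ be a primitive of $2w(z)(1\{z>x\}-F(z))$. By A2 this derivative is bounded, locally uniformly in $x$. The Itô–Tanaka formula and (2) give

$$T(r(x)-1)=\Phi_x(X_T)-\Phi_x(X_0)-\int_0^T(\Phi_x'\sigma)(X_t)\,dW_t .$$

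Hence $Er(x)=1$. For $T\ge1$ and $x\in[0,1]$, also $r(x)-1\prec T^{-1/2}$.

Let $S(x)=\int_0^xw$ and $Y=S(X)$, so that $dY=(w\sigma)(X)\,dW$. Tanaka's formula reads

$$Tr(x)=2(Y_T-S(x))^+-2(Y_0-S(x))^+-2\int_0^T1\{X_t>x\}\,dY_t.\tag{A.3}$$

For $0\le x<y\le1$, the quadratic variation of $\int1_{(x,y]}(X)\,dY$ is $\int_x^yw^2L_T\prec T(y-x)$. Thus

$$r(y)-r(x)\prec((y-x)/T)^{1/2}.\tag{A.4}$$

Kolmogorov's criterion gives $\sup_{[0,1]}|r-1|\prec T^{-1/2}$. With (A.1), this proves the last assertion of Theorem 1.

Now define

$$R_x^+(y,z)=2\Delta^{-1}|S(z)-S(x)|\,1\{x\text{ lies between }y\text{ and }z\},\qquad r^+(x)=E_nR_x^+ .$$

By telescoping, (A.3) holds for $r^+$ if $1\{X_t>x\}$ is replaced by $1\{\xi_{i-1}>x\}$ during step $i$. So $T(r^+(x)-r(x))$ is a stochastic integral. Its quadratic variation $\eta_i$ over step $i$ vanishes unless the path hits $x$ during that step. In that case $\eta_i\lesssim\Delta e^{Co_i}$, where $o_i$ is the oscillation of $X$ over the step.

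Since $o_i/\sqrt\Delta$ has Gaussian tails, the integral is square integrable, and $ER_x^+=Er(x)=1$. The symmetrization of $R_x^+$ is

$$R_x(y,z)=\Delta^{-1}|S(z)-S(y)|\,1\{x\text{ lies between }y\text{ and }z\}.$$

By reversibility $ER_x=1$, which is the Lemma. ■

### A.2. Proof of Theorem 1

We may assume that $n$ is large. Let $\delta$ be the largest power of $1/2$ not exceeding $\sqrt\Delta$. Put $N=1/\delta$ and $\kappa=\delta/h$. The definitions give

$$\rho\asymp\kappa n^{-1/2},\qquad Bh\lesssim\rho\lesssim h\le\delta,\qquad\kappa\lesssim T^{1/4}\lesssim n\delta.\tag{A.5}$$

Let $x_l=l\delta$ and $r_l=r(x_l)$. We call $J_l=[x_l,x_{l+1})$ a *cell*. A *run* is a subinterval $I$ of $[0,1)$ made up of cells, and $c\in I$ means $J_c\subset I$.

A function $H(x,y)$, possibly vector or matrix valued, has *size $A$ at $c$*, where $0\le c<N$, if for every $m\ge2$,

$$\delta^{-1}\iint|H(x,y)|^me^{\gamma|x-x_c|/\delta}f(x,y)\,dx\,dy\le C_mA^m(n\delta)^{m/2-1}.\tag{A.6}$$

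Sizes add, by Minkowski's inequality. We first prove four propositions.

**PROPOSITION 1.** *Let $I$ be a run.*

(i) *Let $\eta_i\ge0$ be $\mathcal F_i$-measurable. Suppose that $E[\eta_i|\mathcal F_{i-2}]\lesssim e^{-\gamma\operatorname{dist}(\xi_{i-2},I)/\delta}$ and that $\sum_iE\eta_i^m\lesssim(n|I|)^m$ for all $m\ge1$. Then $\sum_i\eta_i\prec n|I|$.*

(ii) *If $G_c$ has size $A$ at $c$ for each $c\in I$, then*

$$\sum_{i=1}^n\Big(\sum_{c\in I}|G_c(\xi_{i-1},\xi_i)|\Big)^2\prec A^2n|I| .$$

**Proof.** (i) For nonnegative adapted variables, the $L^m$ norm of the sum is at most $C_m$ times the $L^m$ norm of its compensator plus $C_m(\sum E\eta_i^m)^{1/m}$ (Burkholder, 1973). Apply this to even and odd $i$ separately. It remains to bound $\sum_ie(\xi_i)$, where $e(x)=e^{-\gamma\operatorname{dist}(x,I)/\delta}$.

By (A.2),

$$\sup_xE_x\sum_{0\le i\le1/\Delta}e(\xi_i)\lesssim1+|I|\sum_{1\le i\le1/\Delta}(i\Delta)^{-1/2}\lesssim|I|/\Delta .$$

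Expanding the power and using the Markov property bounds the $m$th moment of this sum by $m!(C|I|/\Delta)^m$. Adding $O(T)$ such blocks proves (i).

(ii) Put $d_c(x)=|x-x_c|/\delta$. Hölder's inequality gives

$$\Big(\sum_c|G_c|\Big)^{2m}\lesssim\sum_c|G_c|^{2m}e^{\gamma d_c(x)/2}.$$

Let $\eta_i=A^{-2}(\sum_c|G_c(\xi_{i-1},\xi_i)|)^2$. Since $p$ is bounded,

$$\sum_iE\eta_i^m\lesssim n|I|(n\delta)^{m-1}\le(n|I|)^m.$$

Taking $m=1$ and using $f(z,x)\lesssim\delta^{-1}e^{-|z-x|/\delta}$, we also get $E[\eta_i|\mathcal F_{i-2}]\lesssim\sum_{c\in I}e^{-\gamma d_c(\xi_{i-2})/2}$. Now apply (i). ■

Take $x=x_c$ in Section A.1. The Gaussian tails of the oscillation over two steps show that the quadratic variations there satisfy $E[\eta_i^m|\mathcal F_{i-2}]\lesssim\Delta^me^{-|\xi_{i-2}-x_c|/\delta}$. Write $r_c^+=r^+(x_c)$. Part (i), BDG, and time reversal give

$$r_c^+-r_c\prec(\delta/T)^{1/2},\qquad E_nR_{x_c}-r_c\prec(\delta/T)^{1/2}.\tag{A.7}$$

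The next result is a localized, discrete form of the forward–backward decomposition of Lyons and Zheng (1988).

**PROPOSITION 2.** *Let $H(x,y)=H(y,x)$ have size $A$ at $c$.*

(i) *If $EH=0$, then $H(x,y)=G(x,y)+G(y,x)$, where $G$ has size $A$ at $c$ and $E[G(\xi_0,\xi_1)|\xi_0]=0$.*

(ii) *In general, $E_nH-r_cEH\prec A(\delta/n)^{1/2}$.*

**Proof.** (i) For $l\in\mathbb Z$, put

$$H_1(x)=\tfrac12E[H|\xi_0=x],\qquad p_l=\int_{J_l}p,\qquad F_l=\int_{-\infty}^{x_{l+1}}H_1p=-\int_{x_{l+1}}^\infty H_1p .$$

The ratio $p(y)/f(x,y)$ is symmetric. Define an antisymmetric function $\Gamma$ by

$$\Gamma(x,y)=\frac{p(y)}{f(x,y)}\times\begin{cases}(H_1(x)-H_1(y))/p_l,&x,y\in J_l,\\ F_l/(p_lp_{l+1}),&x\in J_l,\ y\in J_{l+1},\end{cases}$$

with $\Gamma=0$ when the two cells are neither equal nor adjacent. For $x\in J_l$,

$$E[\Gamma|\xi_0=x]=H_1(x)-p_l^{-1}\int_{J_l}H_1p+(F_l-F_{l-1})/p_l=H_1(x).$$

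So $G=H/2-\Gamma$ has the required algebraic properties.

It remains to check its size. By (A.1) and (A.2), $p(y)/(p_lf(x,y))\lesssim1$ where $\Gamma\ne0$. By Jensen's inequality, the part of $\Gamma$ within cells has size $A$. For the other part, (A.6) with $m=2$ gives $\int_{J_j}|H_1|\lesssim A\delta e^{-\gamma|j-c|/2}$. Use the expression for $F_l$ whose range of integration lies away from $c$, together with (A.1). As $\delta$ is small, this gives $|F_l|/p_l\lesssim Ae^{-\gamma|l-c|/2}$. Hence this part also has size $A$, after halving $\gamma$.

(ii) The Cauchy–Schwarz inequality gives $|EH|\lesssim A\delta$, and $R_{x_c}$ has size $1/\delta$ at $c$. Thus (i) applies to $H-(EH)R_{x_c}$. BDG and Proposition 1 give $E_nG\prec A(\delta/n)^{1/2}$, and the reversed term has the same law. Finally, by (A.7),

$$(E_nR_{x_c}-r_c)EH\prec A\delta(\delta/T)^{1/2}\asymp A(\delta/n)^{1/2}.\qquad■$$

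The third proposition handles weights that depend on the whole path. It uses the second-order expansion of controlled rough paths (Gubinelli, 2004), applied in the space variable.

**PROPOSITION 3.** *For $0\le c<N$, let $G_c$ be scalar, of size $\kappa$ at $c$, with $E[G_c|\xi_0]=0$. Let $\chi$ be bounded with two bounded derivatives. Then*

$$\max_{\text{runs }I}\Big|\sum_{c\in I}\chi(r_c)E_nG_c\Big|\prec\rho .$$

**Proof.** For a run $I$, define the martingales

$$M_I(k)=\frac1n\sum_{i\le k}\sum_{c\in I}G_c(\xi_{i-1},\xi_i),\qquad V_I(k)=\frac2T\sum_{i\le k}1_I(\xi_{i-1})\big(S(\xi_i)-S(\xi_{i-1})\big).$$

Write $M_c$ for $M_{J_c}$. Let $s_V(I)$ be the square function of $V_I$, and let

$$s_M(I)=n^{-1}\Big[\sum_i\Big(\sum_{c\in I}|G_c(\xi_{i-1},\xi_i)|\Big)^2\Big]^{1/2}.$$

The function $1_{J_c}(x)(S(y)-S(x))$ has size $\delta$ at $c$. Proposition 1 therefore gives $s_M(I)\prec\rho|I|^{1/2}$ and $s_V(I)\prec|I|^{1/2}$.

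Let $I$ be dyadic. Every run inside $I$ is a union of dyadic runs, with at most two from each generation. Also $\sum_j2^{j/m}2^{-j/2}<\infty$ for $m>2$. So BDG and chaining yield

$$M^*:=\max_{I'\subset I,\,k\le n}|M_{I'}(k)|\prec\rho|I|^{1/2},\qquad V^*:=\max_{I'\subset I,\,k\le n}|V_{I'}(k)|\prec|I|^{1/2}.$$

By (A.7), replacing every $r_c$ by $r_c^+$ in the statement costs $\prec N(\delta/T)^{1/2}\rho\delta^{1/2}\le\rho$. We make this replacement.

Let $l$ be the first cell of $I$, and write $V^c=V_{[x_l,x_c)}$. By the discrete form of (A.3),

$$r_c^+-r_l^+=V^c(n)+b_c,$$

where $b_l=0$ and $(b_c)_{c\in I}$ has total variation $\lesssim|I|$. We claim that

$$\mathbb X(I):=\sum_{c\in I}(r_c^+-r_l^+)M_c(n)\prec\rho|I|.\tag{A.8}$$

By summation by parts, the terms with $b_c$ contribute $\lesssim|I|M^*$. The discrete product rule in time splits $\sum_cV^c(n)M_c(n)$ into three sums:

- The sum of past values of $V^c$ times increments of $M_c$ is a martingale with square function at most $V^*s_M(I)$.
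- The sum of past values of $M_c$ times increments of $V^c$ is a martingale with square function at most $M^*s_V(I)$. Here we use that the cells $c\in I$ with $x_c>\xi_{i-1}$ form a run.
- The sum of products of increments is at most $s_V(I)s_M(I)$ in absolute value.

Each is $\prec\rho|I|$, which proves (A.8).

Set $\Xi(I)=\chi(r_l^+)M_I(n)+\chi'(r_l^+)\mathbb X(I)$. Let $I'$ and $I''$ be the left and right halves of $I$. Let $j$ be the first cell of $I''$, and put $d=r_j^+-r_l^+\prec|I|^{1/2}$. Since $\mathbb X(I)=\mathbb X(I')+\mathbb X(I'')+d\,M_{I''}(n)$, Taylor's formula gives

$$|\Xi(I')+\Xi(I'')-\Xi(I)|\lesssim d^2|M_{I''}(n)|+|d|\,|\mathbb X(I'')|\prec\rho|I|^{3/2}.$$

For a single cell, $\Xi(J_c)=\chi(r_c^+)E_nG_c$. Summing over the dyadic runs inside $I$ gives

$$\sum_{c\in I}\chi(r_c^+)E_nG_c\prec\rho|I|^{1/2}+\sum_{k\ge0}2^k\rho(2^{-k}|I|)^{3/2}\lesssim\rho|I|^{1/2}.$$

Chaining once more completes the proof. ■

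We next choose a redundant spanning system for $\mathcal V$. For $0\le l<N$, let $e_l$ be the vector whose entries are $\delta^{-1/2}1_{J_l}$ and the functions

$$\delta h^{-3/2}\big(1_{[(k-1)h,kh)}-1_{[kh,(k+1)h)}\big),\qquad kh\in J_l,\ k\ge1 .$$

The latter are the derivatives of hat functions of height $\delta h^{-1/2}$. A *representation* of $\varphi\in\mathcal V$ is an expansion $\varphi=\sum_l\alpha_l\cdot e_l$. For a bilinear form $\mathcal Q$, let $\mathcal Q_{lj}$ be the block $\mathcal Q(e_l,e_j^\top)$. The following is a variant of the decay estimate of Demko, Moss, and Smith (1984).

**PROPOSITION 4.** *Let $\mathcal Q$ be a symmetric form on $\mathcal V$ whose blocks have operator norms $\|\mathcal Q_{lj}\|\lesssim e^{-|l-j|/2}$. Suppose that every $\varphi\in\mathcal V$ has a representation with $|\alpha|^2\lesssim\mathcal Q(\varphi,\varphi)$. Then, for every linear functional $F$ on $\mathcal V$, the solution of $\mathcal Q(\varphi,\cdot)=F$ has a representation with*

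$$|\alpha_l|\lesssim\sum_je^{-\gamma|l-j|}|F(e_j)| .$$

**Proof.** Let $\mathsf A=(\mathcal Q_{lj})$. Its kernel consists of the representations of zero, and the vector $(F(e_j))$ is orthogonal to this kernel. Vectors orthogonal to the kernel are representations of minimal norm. So the nonzero spectrum of $\mathsf A$ lies in some interval $[1/C,C]$. We may therefore take $\alpha=\mathsf A^+(F(e_j))$, where the pseudoinverse is

$$\mathsf A^+=\sum_{k\ge0}(k+1)C^{-2}\mathsf A(1-\mathsf A/C)^k .$$

The operator norm of the $k$th term decays geometrically. Its $(l,j)$ block is also bounded by $C_1^{k+1}e^{-|l-j|/4}$, because the norm $\sup_l\sum_j\|\mathsf A_{lj}\|e^{|l-j|/4}$ is submultiplicative. Use the second bound for $k$ below a small multiple of $|l-j|$, and the first bound for the other $k$. ■

The rest of the proof has four steps.

*Step 1: The form $Q$.* Put $D_l(x,y)=\Delta^{-1/2}\int_x^ye_l$, so that $Q_{lj}=ED_lD_j^\top$. We have $|D_l|\lesssim h^{-1/2}$, and $D_l$ vanishes unless the segment from $x$ to $y$ meets $[x_{l-1},x_{l+1}]$.

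For a vector $\alpha$,

$$|\alpha\cdot D_l(x,y)|\lesssim|\alpha|\delta^{-1/2}+U(x)+U(y),$$

where $U$ is the absolute value of a combination of hats, is supported in $[x_{l-1},x_{l+1}]$, and has $\int U^2\lesssim|\alpha|^2$. By (A.2), for each fixed $M$,

$$\iint|\alpha\cdot D_l|^2e^{M(|x-x_l|+|y-x_l|)/\delta}f(x,y)\,dx\,dy\lesssim|\alpha|^2.\tag{A.9}$$

The Cauchy–Schwarz inequality then gives $\|Q_{lj}\|\lesssim e^{-|l-j|}$.

Given $\varphi\in\mathcal V$, let $\Phi(x)=\int_0^x\varphi$. Let $\Phi^\circ$ be continuous and linear on each cell, with $\Phi^\circ(0)=0$ and with $\Phi^\circ(x_l)$ equal to the mean of $\Phi$ on $J_l$ for $1\le l\le N$. Then $\Phi-\Phi^\circ$ vanishes at $0$ and $1$. Hence $\varphi$ has a representation with coefficients

$$\delta^{-1/2}\big(\Phi^\circ(x_{l+1})-\Phi^\circ(x_l)\big)\qquad\text{and}\qquad\delta^{-1}h^{1/2}(\Phi-\Phi^\circ)(kh).$$

The squares of the second group sum to $\lesssim\delta^{-2}\int_0^1(\Phi-\Phi^\circ)^2$. Jensen's inequality and the lower bound in (A.2) give

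$$|\alpha|^2\lesssim\delta^{-3}\iint_{x,y\in[-\delta,1+\delta],\ |x-y|\le3\delta}(\Phi(x)-\Phi(y))^2\,dx\,dy\lesssim Q(\varphi,\varphi).\tag{A.10}$$

Thus Proposition 4 applies to $Q$.

*Step 2: The form $\hat Q$.* The function $D_lD_j^\top$ is symmetric in $(x,y)$ and has size $h^{-1}e^{-|l-j|}$ at $j$. Proposition 2 and (A.5) give

$$\Theta_{lj}:=\hat Q_{lj}-r_jQ_{lj}\prec\rho\delta^{-1/2}e^{-|l-j|}\lesssim\delta^{1/2}e^{-|l-j|}.\tag{A.11}$$

Let $\Omega$ be the part of $\mathcal E_\lambda$ on which, for all $l$ and $j$,

$$|\Theta_{lj}|\le\delta^{1/4}e^{-|l-j|/2}\qquad\text{and}\qquad|r_{l+1}-r_l|\le\delta^{1/4}.$$

By (A.4), (A.11), A3, and a union bound, $P(\mathcal E_\lambda\setminus\Omega)\lesssim n^{-m}$ for every $m$.

On $\Omega$ we have $r_l\asymp1$ and $\|\hat Q_{lj}\|\lesssim e^{-|l-j|/2}$. Take the representation in (A.10). Up to an error $O(\delta^{1/4}|\alpha|^2)$, the quantity $\hat Q(\varphi,\varphi)$ equals

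$$\iint\sum_{l,j}r_j(\alpha_l\cdot D_l)(\alpha_j\cdot D_j)\,p(x)f(x,y)\,dx\,dy .$$

Replace $r_j$ by $r_{k(x)}$, where $J_{k(x)}$ is the cell of $[0,1)$ nearest to $x$. We have $|r_j-r_{k(x)}|\le\delta^{1/4}(1+|x-x_j|/\delta)$, so by (A.9) the error is again $O(\delta^{1/4}|\alpha|^2)$. The resulting integral is at least $(\min_lr_l)\,Q(\varphi,\varphi)$. Hence $\hat Q(\varphi,\varphi)\gtrsim|\alpha|^2$. On $\Omega$, the system (4) is therefore nonsingular, and Proposition 4 applies to $\hat Q$.

*Step 3: Approximation of $\hat w$.* Let $\bar w\in\mathcal V$ consist of the bin averages of $w$. Using $1_{J_j}$ and the hats interior to $J_j$, we can write $\bar w1_{J_j}=\bar\alpha_j\cdot e_j$ with $|\bar\alpha_j|\lesssim\delta^{1/2}$.

By (2), $|w-\bar w|\lesssim Bh$ on $[0,1)$, and $|\int_x^y(w-\bar w)|\lesssim Bh^2$ for $x,y\in[0,1]$. By (3),

$$d_l:=\int e_l-Q(\bar w,e_l)=E\Big[\Delta^{-1/2}D_l(\xi_0,\xi_1)\int_{\xi_0}^{\xi_1}(w-\bar w)\Big].$$

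From (A.9) and $P(D_l\ne0)\lesssim\delta$ we get $E|\alpha\cdot D_l|\lesssim|\alpha|\delta^{1/2}$. So transitions with both ends in $[0,1]$ contribute $\lesssim Bh^2\delta^{-1/2}$ to $|d_l|$. Any other transition with $D_l\ne0$ has length at least $(l^*-1)\delta$, where $l^*=\min(l,N-l)$. Using (A.2), (A.5), and (A.9), we obtain

$$|d_l|\lesssim\rho\delta^{1/2}/\kappa+e^{-l^*}.\tag{A.12}$$

On $\Omega$, put $\tilde w=\sum_jr_j^{-1}\bar w1_{J_j}$. By (4),

$$\hat Q(\hat w-\tilde w,e_l)=d_l-\sum_jr_j^{-1}\Theta_{lj}\bar\alpha_j .$$

Proposition 4, (A.11), and (A.12) give a representation

$$\hat w-\tilde w=\sum_j\beta_j\cdot e_j,\qquad1_\Omega\beta_j\prec\rho+e^{-\gamma j^*}.\tag{A.13}$$

*Step 4: The error in one cell, and summation.* Let $g$ be the indicator of a nonempty subinterval of $J_c\cap[a,b]$. Then $c^*\gtrsim1/\delta$. By A3, the sum $\sum_je^{-\gamma|j-c|-\gamma j^*}$ is smaller than any power of $1/n$. The boundary terms in (A.12) and (A.13) are therefore negligible in what follows.

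Define $v\in\mathcal V$ by $Q(v,\varphi)=\int g\varphi p$ for all $\varphi\in\mathcal V$. The vector $\int ge_jp$ vanishes for $|j-c|>1$, and its squared norm is $\lesssim\delta+\kappa\delta^2/h\lesssim\kappa^2\delta$. By Proposition 4,

$$v=\sum_l\alpha_l\cdot e_l,\qquad|\alpha_l|\lesssim\kappa\delta^{1/2}e^{-\gamma|l-c|}.\tag{A.14}$$

Put

$$\hat p(\varphi)=E_n\big[\tfrac12(\varphi(x)+\varphi(y))\big],\qquad Z(\varphi)=\hat p(g\varphi)-\hat Q(v,\varphi).$$

Then $EZ(\varphi)=0$ for every fixed $\varphi\in\mathcal V$. On $\Omega$, equation (4) gives the exact decomposition

$$\hat p(g\hat w)=\int v+Z(\hat w).$$

For its deterministic part, (A.12) and (A.14) yield

$$\int v=\int g\bar wp+\sum_l\alpha_l\cdot d_l=\int g\sigma^{-2}+O(\rho\delta).$$

For its random part, the definition of $v$ gives

$$Z(e_j)=\Big[\hat p(ge_j)-r_j\int ge_jp\Big]-\sum_l\Theta_{lj}^\top\alpha_l .$$

The bracket vanishes for $|j-c|>1$. Otherwise, by Proposition 2, it is $\prec\delta h^{-3/2}(\delta/n)^{1/2}\lesssim\kappa\rho$. Together with (A.11) and (A.14), this shows that $Z(e_j)\prec\kappa\rho e^{-\gamma|j-c|}$. Hence, by (A.13), (A.4), and (A.5),

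$$1_\Omega Z(\hat w-\tilde w)\prec\kappa\rho^2\lesssim\rho\delta,$$

$$1_\Omega\big(Z(\tilde w)-r_c^{-1}Z(\bar w)\big)=1_\Omega\sum_j(r_j^{-1}-r_c^{-1})\,\bar\alpha_j\cdot Z(e_j)\prec\kappa\rho\delta T^{-1/2}\lesssim\rho\delta .$$

We have shown that

$$1_\Omega\Big(\hat p(g\hat w)-\int g\sigma^{-2}-r_c^{-1}Z(\bar w)\Big)\prec\rho\delta.\tag{A.15}$$

Now $Z(\bar w)=E_nH$ for the symmetric, centered function

$$H(x,y)=\tfrac12\big(g\bar w(x)+g\bar w(y)\big)-\sum_l\big(\alpha_l\cdot D_l(x,y)\big)\,\Delta^{-1/2}\int_x^y\bar w .$$

The first term has size $1$ at $c$. For the $l$th summand, use $|\Delta^{-1/2}\int_x^y\bar w|\lesssim|x-y|/\delta$, the bound $|D_l|\lesssim h^{-1/2}$, and (A.9). The left side of (A.6) is then

$$\lesssim\delta^{-1}e^{\gamma|l-c|}|\alpha_l|^mh^{1-m/2}=e^{\gamma|l-c|}\big(|\alpha_l|\delta^{-1/2}\big)^m\kappa^{m/2-1}.$$

By (A.14) and $\kappa\lesssim n\delta$, the summand has size $\kappa e^{-\gamma|l-c|/2}$. So $H$ has size $\kappa$ at $c$. In particular, $Z(\bar w)\prec\rho\delta^{1/2}$.

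For each of the $n+1$ evaluation points $x$, split $[a,x]$ into a run and at most two partial cells. By (A.15), the error on a partial cell is $\prec\rho\delta^{1/2}$ on $\Omega$. The maximum over these $O(n)$ errors has $L^m$ norm $\lesssim n^{1/m}\rho\delta^{1/2}$, which is $\lesssim\rho$ for $m\ge4/\theta$.

On full cells, the remainders in (A.15) sum to $\prec\rho$. For each cell inside $[a,b]$, take $g=1_{J_c}$ and write $H(x,y)=G_c(x,y)+G_c(y,x)$ by Proposition 2. Set $G_c=0$ for the other cells. Choose $\chi$ as in Proposition 3, with $\chi(s)=1/s$ on the range allowed to $r$ by $\mathcal E_\lambda$. That proposition bounds the sums of $\chi(r_c)E_nG_c$ by $\prec\rho$, uniformly over runs. The reversed sums have the same joint law.

Finally, interpolation contributes $O(1/n)$, because $\Lambda$ is Lipschitz. Thus $1_\Omega\|\hat\Lambda-\Lambda\|_\infty\prec\rho$, and Markov's inequality proves (5). ■

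### A.3. Proof of the Corollary

Let $P^*$ be the stationary law with the same $\sigma$ and with drift $-K^{-1}\operatorname{sgn}(x)1\{|x|\ge K\}$. For $n\ge K^2$, Theorem 1 applies to $P^*$ with $B=0$ and $\theta=1/2$.

The likelihood ratio $dP/dP^*$ on $[0,T]$ is the ratio of the initial densities times a Girsanov exponential. The first factor has bounded second moment, by (A.1). The second has conditional second moment at most $e^{CT}$. Hence $P(A)\le CP^*(A)^{1/2}$ for every event $A$ determined by the path on $[0,T]$. Apply (5) with $2m$ in place of $m$. ■

### A.4. Proof of Theorem 2

*Step 1: The models.* Let $p_0(x)=\frac13e^{-\operatorname{dist}(x,[0,1])}$ and $\psi(x)=\sin(2\pi x/h)1_{[0,1]}(x)$. By (2), a pair $(p,w)$ determines a model. For $\nu\in[0,1]$ and a small constant $c_1>0$, take

$$p=p_0(1+\psi/2),\quad w_\nu=(1+\nu c_1Bh\psi)/p_0\qquad\text{if }B^2T\ge1,$$

$$p=p_0,\quad w_\nu=(1+\nu c_1n^{-1/2})/p_0\qquad\text{if }B^2T<1 .$$

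For small $c_1$, these models satisfy A1 and A2. In each case the marginal density does not depend on $\nu$.

Put $\varepsilon=c_1Bh/4$ in the first case and $\varepsilon=c_1n^{-1/2}$ in the second. Then $\varepsilon\asymp c_1\rho$. Integrating $pw_\nu$ gives, uniformly on $[a,b]$,

$$\Lambda_0(x)=x-a+O(h),\qquad\Lambda_1=(1+\varepsilon)\Lambda_0+O(\varepsilon h).\tag{A.16}$$

*Step 2: Information bounds.* Let $q_t(x,y)=f_t(x,y)/p(y)$. This kernel is symmetric. A dot denotes its time derivative. Put $j_t(x,z)=w(z)^{-1}\partial_zq_t(x,z)$. The backward equation reads

$$\partial_zj_t(x,z)=2p(z)\,\dot q_t(x,z).\tag{A.17}$$

By the spectral theorem, $q_t(x,y)$ is analytic in $\operatorname{Re}t>0$ and is bounded there by $[q_{\operatorname{Re}t}(x,x)\,q_{\operatorname{Re}t}(y,y)]^{1/2}$. The two-constants theorem and Cauchy's formula therefore turn (A.2) into Gaussian bounds on time derivatives (Davies, 1997). The mean value theorem and (A.17), on an interval of length $\sqrt t$, then bound the space derivatives. Thus, for $i=1,2$ and $t\le2$,

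$$p(y)\big(t^i|\partial_t^iq_t|+t^{i/2}|\partial^iq_t|\big)\lesssim t^{-1/2}e^{-(x-y)^2/(Ct)}.\tag{A.18}$$

Here $\partial$ acts on either one of the space variables, and the second space derivative exists almost everywhere.

For a kernel $F$, define

$$\|F\|_{(t)}^2=\sup_x\int\frac{F(x,y)^2}{q_t(x,y)}\,p(y)\,dy .$$

If a function $\phi$ is nonnegative on $[s-\ell,s+\ell]$, Taylor's formula gives the inequality of Glaeser (1963),

$$\phi'(s)^2\le2\phi(s)\sup|\phi''|+4\phi(s)^2/\ell^2 .$$

Apply it to $q$ in time with $\ell=t/2$, and in space with $\ell=\sqrt t$. Since $1/w$ is bounded, (A.18) gives, for $t\le1$,

$$\|q_t\|_{(t)}=1,\qquad\|\dot q_t\|_{(t)}\lesssim t^{-1},\qquad\|j_t\|_{(t)}\lesssim t^{-1/2}.\tag{A.19}$$

The last bound also holds for the transpose of $j_t$.

For bounded $\Psi$, the Cauchy–Schwarz inequality and the Chapman–Kolmogorov equation give

$$\Big\|\int F(x,z)\Psi(z)G(z,y)p(z)\,dz\Big\|_{(s+t)}\le\sup|\Psi|\;\|F\|_{(s)}\|G\|_{(t)}.\tag{A.20}$$

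The kernel $\partial_tj_t$ is the composition of $\dot q_{t/2}$ and $j_{t/2}$. Hence it and its transpose have $\|\cdot\|_{(t)}$ norm $\lesssim t^{-3/2}$.

*Step 3: The derivative in $\nu$.* We claim that

$$\|\partial_\nu q_\Delta\|_{(\Delta)}\lesssim c_1n^{-1/2}.\tag{A.21}$$

In the second family, $\nu$ only rescales time, and the claim follows from (A.19).

In the first family, Duhamel's formula gives

$$(q_t^{\nu'}-q_t^\nu)(x,y)=\frac12\int_0^t\!\!\int(w_{\nu'}-w_\nu)(z)\,j_s^{\nu'}(x,z)\,j_{t-s}^\nu(y,z)\,dz\,ds .$$

So $q$ is continuous in $\nu$, and by the second-derivative bound in (A.18), so is $j$. We may divide by $\nu'-\nu$ and pass to the limit by dominated convergence.

Put $\Psi(z)=\int_0^z\partial_\nu w_\nu$. This function is supported in $[0,1]$, and $|\Psi|\lesssim c_1Bh^2$. Integrating by parts in $z$ and using (A.17), we find

$$\partial_\nu q_\Delta(x,y)=-\lim_{s_0\downarrow0}\int_{s_0}^{\Delta-s_0}\!\!\int\big[\dot q_s(x,z)j_{\Delta-s}(y,z)+j_s(x,z)\dot q_{\Delta-s}(y,z)\big]\Psi(z)p(z)\,dz\,ds .$$

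Consider the first product. By (A.19) and (A.20), the range $s>\Delta/2$ contributes a kernel of norm

$$\lesssim\sup|\Psi|\int_{\Delta/2}^\Delta s^{-1}(\Delta-s)^{-1/2}\,ds\lesssim\sup|\Psi|\,\Delta^{-1/2}.$$

On $[s_0,\Delta/2]$, integrate by parts in $s$. This gives two boundary terms involving $q_sj_{\Delta-s}$ and an integral involving $q_s(\partial_tj)_{\Delta-s}$. By Step 2, each has norm $\lesssim\sup|\Psi|\,\Delta^{-1/2}$, uniformly in $s_0$. The second product is treated in the same way, with $s$ and $\Delta-s$ exchanged.

Fatou's lemma gives $\|\partial_\nu q_\Delta\|_{(\Delta)}\lesssim c_1Bh^2\Delta^{-1/2}$. Since $nB^2h^4/\Delta\le1$, this proves (A.21).

*Step 4: Conclusion.* Integrate (A.21) over $\nu$. The transition laws for $\nu=0$ and $\nu=1$ then have squared Hellinger distance $\lesssim c_1^2/n$, uniformly in the starting point. The initial laws agree, so the two samples have Hellinger affinity at least $(1-Cc_1^2/n)^n$. For small $c_1$, their total variation distance is at most $1/4$.

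Any estimator therefore errs by at least half of $|\Lambda_1(b)-\Lambda_0(b)|$ with probability at least $3/8$ under one of the two models. By (A.16), this separation is $\gtrsim\rho$ when $\Delta_0$ is small. Choose $T_0$ so that $P(\mathcal E_{\lambda_0}^c)\le1/8$. This proves the theorem.

For Remark 2.2, replace $\psi/2$ by $h^\beta\psi/2$ in $p$. Steps 2 and 3 are unchanged, and the separation becomes $\asymp Bh^{1+\beta}$. ■

### A.5. Proof of Theorem 3

The price of an affine payoff does not depend on $\sigma$ or $\tau$. We may therefore assume that $\pi(a)=\pi(b)=0$.

Equip $H_0^1(a,b)$ with the inner product $\langle\varphi,\psi\rangle=\frac12\int\varphi'\psi'$, which does not involve $\sigma$. The Green operator $\mathcal G_\Lambda$ of the killed driftless diffusion satisfies

$$\langle\mathcal G_\Lambda\varphi,\psi\rangle=\int\varphi\psi\,d\Lambda .$$

It is self-adjoint and positive, with norm bounded uniformly over admissible $\Lambda$. Integration by parts gives

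$$\|\mathcal G_{\Lambda_1}-\mathcal G_{\Lambda_0}\|\lesssim\|\Lambda_1-\Lambda_0\|_\infty$$

for any two admissible functions.

By the spectral theorem, $u(\tau,\cdot\,;\Lambda)=F(\mathcal G_\Lambda)\pi$, where $F(s)=e^{-\tau/s}$ for $s>0$ and $F(s)=0$ otherwise. On the bounded spectra concerned, $F$ agrees with a smooth function of compact support. For self-adjoint operators, $\|e^{it\mathcal G}-e^{it\mathcal G'}\|\le|t|\,\|\mathcal G-\mathcal G'\|$. Fourier inversion therefore yields

$$\|u(\tau,\cdot\,;\Lambda_1)-u(\tau,\cdot\,;\Lambda_0)\|_{H_0^1}\lesssim\|\Lambda_1-\Lambda_0\|_\infty.\tag{A.22}$$

The same argument gives this bound for $\partial_\tau u$. It also shows that $\partial_\tau^2u$ is bounded, locally uniformly in $\tau>0$.

The $H_0^1$ norm controls the uniform norm, and $\|\tilde\Lambda-\Lambda\|_\infty\le2\|\hat\Lambda-\Lambda\|_\infty$. This proves (i).

For (ii), take the two models of Section A.4. Multiplying $\Lambda$ by $1+\varepsilon$ has the same effect as dividing $\tau$ by $1+\varepsilon$. Also $\varepsilon\lesssim h$. By (A.16) and (A.22),

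$$u(\tau,x_*;\Lambda_1)-u(\tau,x_*;\Lambda_0)=-\varepsilon\tau\,\partial_\tau u(\tau,x_*)\big|_{\sigma\equiv1}+O(\varepsilon h).$$

For small $\Delta_0$, this difference has absolute value $\gtrsim\rho$. Step 4 of Section A.4 now proves (ii). ■
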